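# B-stationary limits without strict complementarity: a sharp kernel threshold for aggregation methods with vertical complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing methods for mathematical programs with complementarity constraints are known to reach B-stationary points under three assumptions: second-order necessary conditions at the iterates, the linear independence constraint qualification (LICQ), and a nondegeneracy condition such as upper level strict complementarity (ULSC). We determine when the third can be dropped for aggregation methods, allowing vertical complementarity constraints of any length. The exponential in the aggregation function is replaced by a convex kernel with a tail of order $s^{-p}$, and the aggregated equation by an inequality. If $p<1$ and the data are $C^2$, every bounded, locally absolutely continuous path of second-order points accumulates only at B-stationary points, provided LICQ holds there. This fails for every $p\ge1$, including the Scholtes relaxation and the exponential kernel, and for the equality form with any $p$. For $p<1$, the path may be replaced by an arbitrary sequence if the data and the kernel are definable in an o-minimal structure. We also give an algorithm that treats the smoothing parameter as a variable and needs only approximate second-order points. For $C^2$ data under LICQ, its iterates, if bounded, accumulate only at B-stationary points.

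**Keywords** MPCC · Vertical complementarity · Aggregation function · LICQ · ULSC condition · B-stationary point · Global convergence

## 1 Introduction

The subject of this paper is the program

$$\begin{array}{ll}\text{minimize}& f(z)\\ \text{subject to}& G_{ij}(z)\ge0,\quad i=1,\dots,m,\ \ j=1,\dots,q,\\ &\text{at least } r \text{ of } G_{i1}(z),\dots,G_{iq}(z)\text{ are zero},\quad i=1,\dots,m,\\ & g(z)\le0,\quad h(z)=0,\end{array}\tag{1}$$

where $z\in\mathbb R^n$, $1\le r<q$, and all functions are twice continuously differentiable. For $r=1$, the $i$th block of constraints is the vertical complementarity constraint $\min_jG_{ij}(z)=0$ of Scheel and Scholtes (2000). For $r=1$ and $q=2$, (1) is a mathematical program with complementarity constraints (MPCC), see Luo et al. (1996). Larger $r$ requires no extra work and covers cardinality constraints on nonnegative variables.

A standard approach is to solve smooth problems depending on a parameter $t\downarrow0$. The aim is a B-stationary limit, that is, one with no first-order descent direction. Suppose that LICQ holds at the limit and that the iterates are *second-order points*, meaning that they satisfy the second-order necessary conditions. Fukushima and Pang (1999) proved B-stationarity for the perturbed Fischer–Burmeister function under the additional assumption of asymptotic weak nondegeneracy. Scholtes (2001) proved it for his relaxation under ULSC. Yin and Zhang (2006) proved it under ULSC for the aggregation function $-t\ln\sum_j\exp(-G_{ij}/t)$, and pointed out that this function also applies to vertical constraints.

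Without such an additional assumption, the usual conclusion is M-stationarity, which allows descent directions. This also applies to the later schemes of Kadrani et al. (2009), Steffensen and Ulbrich (2010), Kanzow and Schwartz (2013) and Lämmel and Shikhman (2026). Inexact solution of the subproblems can weaken the conclusion further (Kanzow and Schwartz 2015). For vertical constraints, the recent smoothing method of Wang et al. (2026) reaches C- or M-stationary points.

B-stationarity has also been approached through active sets (Fukushima and Tseng 2002), combinatorial subproblems (Nurkanović and Leyffer 2025) and adaptively shifted smoothing equations (Wang and Biegler 2026). For $q=2$, the penalty method of Anitescu et al. (2007) avoids ULSC, because under LICQ its second-order points become complementary for a finite penalty parameter.

In this paper we ask which aggregation methods need the additional assumption. Let $\psi$ be a convex function with $\psi(0)=1$ that decays like $s^{-p}$ (see Definition 2.1), and put

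$$c_i(z,t)=t\Big(\sum_{j=1}^q\psi\big(G_{ij}(z)/t\big)-r\Big),\qquad t>0.\tag{2}$$

We study the smooth problem $(\mathbf P_t)$:

$$\begin{array}{ll}\text{minimize}& f(z)\\ \text{subject to}& c_i(z,t)\ge0,\quad G_{ij}(z)\ge0\quad\text{for all } i,j,\\ & g(z)\le0,\quad h(z)=0.\end{array}\tag{3}$$

The same problem with $c_i(z,t)=0$ is denoted by $(\mathbf E_t)$. For $q=2$, relaxations of the form (3) go back to Haddou (2009). The model kernels are

$$\psi_p(s)=(1+s/p)^{-p}\quad(0<p<\infty),\qquad \psi_\infty(s)=e^{-s}.\tag{4}$$

With $\psi_\infty$ and $r=1$, $(\mathbf E_t)$ is the problem of Yin and Zhang. With $\psi_1$ and $q=2$, the constraint $c_i\ge0$ is equivalent to $G_{i1}G_{i2}\le t^2$. Then $(\mathbf P_t)$ is the Scholtes relaxation, and $(\mathbf E_t)$ has the feasible set of the Fischer–Burmeister smoothing.

We show that the answer is decided by the exponent $p$.

- If $p<1$, every bounded, locally absolutely continuous path of second-order points of $(\mathbf P_t)$ accumulates only at B-stationary points, provided LICQ holds there (Theorem 3.1). The estimates are uniform and involve no nondegeneracy margin.
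- If $p<1$ and the data and kernel are definable, the same holds for arbitrary sequences (Corollary 3.1). This covers real analytic data with the kernels $\psi_p$.
- If $p<1$ and $t$ is made a variable, approximate second-order points suffice, and neither a path nor definability is needed (Theorem 3.2). Bounded iterates and LICQ are still assumed.
- The path theorem fails for every $p\ge1$, and it fails for $(\mathbf E_t)$ with every $p$ (Theorem 4.1).

Thus the classical methods above all fall outside the range in which the path theorem holds, and the Scholtes relaxation lies exactly on its boundary.

The proof rests on a differential inequality for the rate at which the objective value changes with $t$. It adapts two classical ideas: the monotonicity of penalty trajectories (Fiacco and McCormick 1968), and the estimation of the second derivative of a value function by a test direction (Bonnans and Shapiro 2000).

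Section 2 collects the stationarity concepts and the properties of kernels. Section 3 proves the convergence theorems, and Section 4 gives the counterexamples. Section 5 discusses the scope of the results.

*Notation.* Norms are Euclidean, and $|I|$ is the cardinality of a finite set $I$. For a matrix $M$ we put $\sigma(M)=\min\{\|M^Ty\|:\|y\|=1\}$. Throughout, $s_{ij}=G_{ij}(z)/t$, and $\hat G_i(z)$ is the $(r+1)$th smallest of $G_{i1}(z),\dots,G_{iq}(z)$.

## 2 Preliminaries

For a feasible point $\bar z$ of (1), let

$$\bar J_i=\{j: G_{ij}(\bar z)=0\},\qquad \bar\beta=\{i:|\bar J_i|>r\},\qquad \bar I=\{l: g_l(\bar z)=0\}.$$

The blocks in $\bar\beta$ are called *degenerate*. They are those with $\hat G_i(\bar z)=0$. The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ whenever

$$\begin{array}{l}\nabla G_{ij}(\bar z)^Td\ge0\ \ (j\in\bar J_i),\ \text{with equality for at least } r \text{ of these } j,\quad i=1,\dots,m,\\ \nabla g_l(\bar z)^Td\le0\ \ (l\in\bar I),\qquad \nabla h(\bar z)^Td=0.\end{array}\tag{5}$$

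LICQ holds at $\bar z$ if the gradients of the $G_{ij}$ with $j\in\bar J_i$, of the $g_l$ with $l\in\bar I$, and of all $h_l$ are linearly independent there.

**Proposition 2.1** (cf. Scheel and Scholtes 2000) *Let $\bar z$ be feasible for (1). Suppose that it is strongly stationary, that is, there are $\nu,\lambda,\mu$ with*

$$\begin{array}{l}\nabla f(\bar z)-\sum_{i,j}\nu_{ij}\nabla G_{ij}(\bar z)+\nabla g(\bar z)\lambda+\nabla h(\bar z)\mu=0,\\ \lambda\ge0,\quad\lambda^Tg(\bar z)=0,\quad \nu_{ij}G_{ij}(\bar z)=0\ \text{ for all } i,j,\end{array}\tag{6}$$

*and $\nu_{ij}\ge0$ for $i\in\bar\beta$. Then $\bar z$ is B-stationary.*

*Proof* If $d$ satisfies (5), then $\nabla G_{ij}(\bar z)^Td=0$ for $i\notin\bar\beta$ and $j\in\bar J_i$. Multiplying the first line of (6) by $d$ gives $\nabla f(\bar z)^Td\ge0$. □

The ULSC condition requires that $\nu_{ij}\ne0$ in (6) for all $i\in\bar\beta$ and $j\in\bar J_i$. The next example shows the kind of point that it excludes by assumption.

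*Example 2.1* Minimize $-x+y^2$ subject to $\min\{x,y\}=0$. At the origin LICQ holds, and (6) is satisfied with $\nu=(-1,0)$. The origin is M-stationary, but $(1,0)$ is a feasible descent direction.

We now specify the kernels.

**Definition 2.1** *A kernel is a $C^2$ function $\psi$ on an interval $[-s_0,\infty)$, $0<s_0<1$, such that $\psi''>0$, $\psi(0)=1$, $\psi(s)\to0$ as $s\to\infty$, and one of the following holds as $s\to\infty$:*

(a) *$\psi''(s)=c_0s^{-p-2}\big(1+O(s^{-\delta})\big)$ for some $c_0,p>0$ and $\delta\in(0,1]$;*

(b) *$\psi''(s)=O(s^{-N})$ for every $N$, in which case we put $p=\infty$.*

*The number $p$ is the tail exponent of $\psi$.*

The function $\psi_p$ in (4) has tail exponent $p$, with $\delta=1$ when $p$ is finite.

**Lemma 2.1** *Let $\psi$ be a kernel.*

(i) *For all $s\ge-s_0$ we have $\psi(s)>0$, $\psi'(s)<0$ and $s|\psi'(s)|\le1-\psi(s)$.*

(ii) *If $p<\infty$, then $|\psi^{(l)}(s)|$ lies between two positive multiples of $(1+s)^{-p-l}$ for $l=0,1,2$. Moreover, for some constant $C$,*

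$$s^2\psi''(s)\ge p\big(\psi(s)+s|\psi'(s)|\big)-C(1+s)^{-p-\delta}.\tag{7}$$

(iii) *The first derivatives of $c_i$ are*

$$\nabla_zc_i=\sum_j\psi'(s_{ij})\nabla G_{ij},\qquad \partial_tc_i=\frac{c_i}{t}+\sum_js_{ij}|\psi'(s_{ij})|.\tag{8}$$

*Its second derivative in the direction $(d,\omega)\in\mathbb R^n\times\mathbb R$ is*

$$\sum_j\psi'(s_{ij})\,d^T\nabla^2G_{ij}\,d+\frac1t\sum_j\psi''(s_{ij})\big(\nabla G_{ij}^Td-\omega s_{ij}\big)^2.$$

*Proof* (i) Since $\psi$ is strictly convex and tends to zero, $\psi'$ increases strictly to zero. This gives the signs. Convexity also gives $\psi(0)\ge\psi(s)-s\psi'(s)$.

(ii) Integrating twice from infinity yields

$$|\psi'(s)|=\frac{c_0s^{-p-1}}{p+1}\big(1+O(s^{-\delta})\big),\qquad\psi(s)=\frac{c_0s^{-p}}{p(p+1)}\big(1+O(s^{-\delta})\big).$$

Hence both $s^2\psi''$ and $p(\psi+s|\psi'|)$ equal $c_0s^{-p}(1+O(s^{-\delta}))$. On bounded intervals the assertions follow from continuity and (i).

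(iii) This follows by differentiating (2). □

We use the following quantitative form of LICQ.

**Definition 2.2** *Let $0<\gamma\le1$. Let $M(z)$ be the matrix whose rows are the gradients at $z$ of the $G_{ij}$ with $G_{ij}(z)\le\gamma$, of the $g_l$ with $g_l(z)\ge-\gamma$, and of all $h_l$. The point $z$ is $\gamma$-regular if $\sigma(M(z))\ge\gamma$ and the values, gradients and Hessians at $z$ of all functions in (1) have norm at most $1/\gamma$.*

**Lemma 2.2** (i) *Every feasible point of (1) is feasible for $(\mathbf P_t)$. If $t^k\to0$, $z^k\to\bar z$, and $z^k$ violates the constraints of $(\mathbf P_{t^k})$ by at most $(t^k)^2$, then $\bar z$ is feasible for (1).*

(ii) *Let $Z$ be a compact set of feasible points of (1) at which LICQ holds. For some $\gamma>0$, all points within distance $\gamma$ of $Z$ are $\gamma$-regular.*

*Proof* (i) The first statement follows from $\psi(0)=1$ and $\psi>0$. For the second, note that $\sum_j\psi(G_{ij}(z^k)/t^k)\ge r-t^k$. The terms with $G_{ij}(\bar z)>0$ tend to zero, and the others are at most $\psi(-t^k)\to1$. So at least $r$ of the $G_{ij}(\bar z)$ vanish. The remaining constraints pass to the limit.

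(ii) Otherwise there are points $z^k\to\bar z\in Z$ and numbers $\gamma_k\to0$ such that $z^k$ is not $\gamma_k$-regular. For large $k$, all rows of the corresponding matrix belong to functions active at $\bar z$. This contradicts LICQ and continuity. □

## 3 Global convergence for kernels with tail exponent below one

Consider a smooth program with objective $F$ and constraints written as $e_a\ge0$ or $e_a=0$. We call $x$ an *$\varepsilon$-second-order point* if there are a working set $W$ containing all equality constraints and multipliers $y_a$, $a\in W$, nonnegative for inequalities, such that $L=F-\sum_{a\in W}y_ae_a$ satisfies

$$\begin{array}{l}e_a(x)\ge-\varepsilon\ \text{ for all } a,\qquad |e_a(x)|\le\varepsilon\ \text{ for } a\in W,\qquad \|\nabla L(x)\|\le\varepsilon,\\ d^T\nabla^2L(x)d\ge-\varepsilon\|d\|^2\quad\text{whenever } \nabla e_a(x)^Td=0\text{ for all } a\in W.\end{array}\tag{9}$$

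For $\varepsilon=0$ we speak of a *second-order point* and take $W$ to be the set of all active constraints. These are the conditions used by Yin and Zhang (2006).

For $(\mathbf P_t)$ we write

$$L(z,t)=f-\sum_i\xi_ic_i-\sum_{i,j}\alpha_{ij}G_{ij}+\lambda^Tg+\mu^Th,$$

where multipliers outside $W$ are zero. Define

$$\nu_{ij}=\alpha_{ij}+\xi_i\psi'(s_{ij}),\qquad V=-\partial_tL=\sum_i\xi_i\,\partial_tc_i.\tag{10}$$

Then $\nabla_zL$ has the form of the left side of the first line of (6). By Lemma 2.1(iii), the Hessian of $L$ with respect to $(z,t)$ is the quadratic form

$$H(d,\omega)=d^TBd-\frac1t\sum_{i,j}\xi_i\psi''(s_{ij})\big(\nabla G_{ij}^Td-\omega s_{ij}\big)^2,\tag{11}$$

where $B=\nabla^2f-\sum\nu_{ij}\nabla^2G_{ij}+\sum\lambda_l\nabla^2g_l+\sum\mu_l\nabla^2h_l$.

**Throughout this section $p<1$.** We put $\kappa=\delta(1-p)/2$, so that $\kappa>0$ and $p+\kappa<1$. The letters $C$ and $\bar t<1$ denote positive constants that depend only on $\psi$, $\gamma$ and the numbers of constraints. From line to line, $C$ may increase and $\bar t$ may decrease.

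Let $\mathcal A$ be the set of $i$ for which $c_i$ belongs to $W$. For $i\in\mathcal A$, let $F_i$ be the set of $j$ for which the constraint $G_{ij}\ge0$ does not belong to $W$.

**Lemma 3.1** *Let $t\le\bar t$ and $\varepsilon\le t^2$, and let $z$ be a $\gamma$-regular $\varepsilon$-second-order point of $(\mathbf P_t)$.*

(i) *For $i\in\mathcal A$ we have $|F_i|>q-r$ and $\sum_{j\in F_i}\psi(s_{ij})\ge1-Ct$.*

(ii) *For $i\in\mathcal A$, let $j_i$ minimize $G_{ij}(z)$ over $F_i$. Then $\nabla G_{ij_i}$ is a row of $M(z)$. The matrix $\hat M$ obtained by replacing each such row with $\nabla_zc_i$ satisfies $\sigma(\hat M)\ge1/C$.*

(iii) *The gradients of the constraints in $W$ are linearly independent. All multipliers, $\|B\|$, $|V|$ and $|\partial_tc_i|$ for $i\in\mathcal A$ are bounded by $C$. Moreover, $V\ge-Ct$, and $V\ge0$ if $\varepsilon=0$.*

*Proof* (i) By (9), all $s_{ij}\ge-t$. For $i\in\mathcal A$ we also have $|c_i|/t\le t$, and $|s_{ij}|\le t$ for $j\notin F_i$. Hence the integer $n_i=r-q+|F_i|$ satisfies

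$$\Big|\sum_{j\in F_i}\psi(s_{ij})-n_i\Big|\le Ct.$$

As $r<q$, the set $F_i$ is not empty. The sum is therefore at least $\psi(1/(\gamma t))\ge t^p/C$. Since $p<1$, this forces $n_i\ge1$ for small $t$.

(ii) By (i), $\psi(s_{ij_i})\ge1/(2q)$. Thus $s_{ij_i}\le C$, $G_{ij_i}(z)\le\gamma$ and $|\psi'(s_{ij_i})|\ge1/C$. If $G_{ij}(z)>\gamma$, then $|\psi'(s_{ij})|\le1/s_{ij}\le t/\gamma$.

By (8) it follows that $\hat M=SM(z)+O(t)$, where $S$ differs from the identity only in the rows $(i,j_i)$. Such a row has diagonal entry $\psi'(s_{ij_i})$. Its other entries are bounded and lie in columns $(i,j)$ with $j\ne j_i$. Hence $\|S^{-1}\|\le C$, which proves (ii).

(iii) Up to sign, the gradients of the constraints in $W$ are distinct rows of $\hat M$. This gives their independence and, by (9), the bound on the multipliers. The remaining claims follow from (8), (10) and $-Ct\le s_{ij}|\psi'(s_{ij})|\le1$. □

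The next lemma contains the main estimates. Part (i) says that the ratio $V/t^p$ controls the signs of the multipliers in nearly degenerate blocks. Part (ii) will be used to bound this ratio.

**Lemma 3.2** *Under the assumptions of Lemma 3.1, the following hold.*

(i) *For all $i$ and $j$,*

$$\nu_{ij}\ge-C\Big(1+\frac{|V|}{t^p}\Big)\big(t+\hat G_i(z)\big)^p.\tag{12}$$

(ii) *There is a vector $d$ with $\|d\|\le C$ such that $(d,1)$ is orthogonal to the $(z,t)$-gradients of all constraints in $W$, and*

$$tH(d,1)\le-pV+Ct^\kappa\big(|V|+t^p\big).\tag{13}$$

*Proof* Let $\mathcal P=\{(i,j): i\in\mathcal A,\ j\in F_i,\ j\ne j_i\}$. We first show that

$$\xi_i(1+s_{ij})^{-p-2}\le Ct,\qquad \xi_i(1+s_{ij})^{-p}\le C(|V|+t)\qquad\text{for }(i,j)\in\mathcal P.\tag{14}$$

If $G_{ij}(z)>\gamma$, the first inequality follows from $\xi_i\le C$ and $s_{ij}>\gamma/t$. Otherwise $\nabla G_{ij}$ is a row of $\hat M$ that does not belong to $W$. By Lemma 3.1(ii), there is $d$ with $\|d\|\le C$ and $\nabla G_{ij}^Td=1$ that is orthogonal to all other rows. Every term of the sum in (11) is nonnegative, so (9) gives

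$$-C\varepsilon\le H(d,0)\le C-\xi_i\psi''(s_{ij})/t.$$

The first inequality now follows from Lemma 2.1(ii).

For $s_{ij}<1$, the second inequality follows from the first. For $s_{ij}\ge1$, expand $V$ by (8). Every term is at least $-Ct$, so $\xi_is_{ij}|\psi'(s_{ij})|\le V+Ct$. Lemma 2.1(ii) then completes the proof of (14).

(i) If $i\notin\mathcal A$, then $\nu_{ij}=\alpha_{ij}\ge0$. Let $i\in\mathcal A$, and consider the indices of the $r+1$ smallest values in block $i$. At most $r-1$ of them lie outside $F_i$, and at most one equals $j_i$. So there is $(i,l)\in\mathcal P$ with $G_{il}(z)\le\hat G_i(z)$. By (14),

$$\xi_i\le C(|V|+t)\,t^{-p}\big(t+\hat G_i(z)\big)^p.$$

Since $\nu_{ij}\ge-C\xi_i$ and $t\le t^p$, this proves (12).

(ii) Choose $d$ with $\nabla_zc_i^Td=-\partial_tc_i$ for $i\in\mathcal A$, orthogonal to all other rows of $\hat M$. By Lemma 3.1 we can take $\|d\|\le C$, and $(d,1)$ has the required orthogonality.

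Let $(i,j)\in\mathcal P$. If $G_{ij}(z)\le\gamma$, then $\nabla G_{ij}^Td=0$. Otherwise $|\nabla G_{ij}^Td|\le C$ and $s_{ij}\psi''(s_{ij})\le Ct$. In both cases

$$\psi''(s_{ij})\big(\nabla G_{ij}^Td-s_{ij}\big)^2\ge s_{ij}^2\psi''(s_{ij})-Ct.$$

Discarding the other terms of the sum in (11), we get

$$tH(d,1)\le Ct-\sum_{\mathcal P}\xi_is_{ij}^2\psi''(s_{ij}).\tag{15}$$

Next, Lemmas 2.1(i) and 3.1(i) give

$$s_{ij_i}|\psi'(s_{ij_i})|\le1-\psi(s_{ij_i})\le\sum_{j\in F_i\setminus\{j_i\}}\psi(s_{ij})+Ct.$$

In (8), the term $c_i/t$ and the terms with $j\notin F_i$ are $O(t)$. Therefore

$$V\le\sum_{\mathcal P}\xi_i\big(\psi(s_{ij})+s_{ij}|\psi'(s_{ij})|\big)+Ct.\tag{16}$$

Combining (7), (15) and (16) yields

$$tH(d,1)\le-pV+Ct+C\sum_{\mathcal P}\xi_i(1+s_{ij})^{-p-\delta}.$$

It remains to bound the terms of the last sum. If $1+s_{ij}\ge t^{-(1-p)/2}$, the second inequality in (14) bounds the term by $Ct^\kappa(|V|+t)$. Otherwise the first inequality bounds it by

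$$Ct(1+s_{ij})^{2-\delta}\le Ct^{1-(2-\delta)(1-p)/2}=Ct^{p+\kappa}.$$

Since $t\le t^{p+\kappa}$, (13) follows. □

**Lemma 3.3** *Let $t^k\to0$, and let $z^k\to\bar z$ be $\gamma$-regular $\varepsilon_k$-second-order points of $(\mathbf P_{t^k})$ with $\varepsilon_k\le(t^k)^2$. If $|V^k|/(t^k)^p$ is bounded, then $\bar z$ is strongly stationary for (1).*

*Proof* The point $\bar z$ is feasible by Lemma 2.2(i). By Lemma 3.1(iii), a subsequence of $(\nu^k,\lambda^k,\mu^k)$ converges. If $G_{ij}(\bar z)>0$, then eventually $\alpha^k_{ij}=0$, and $\psi'(s^k_{ij})\to0$. Hence $\nu^k_{ij}\to0$. Likewise $\lambda^k_l=0$ eventually for $l\notin\bar I$. So the limit satisfies (6). For $i\in\bar\beta$ we have $\hat G_i(z^k)\to0$, and (12) gives $\nu_{ij}\ge0$. □

We can now prove the main theorem.

**Theorem 3.1** *Let $p<1$. Let $z:(0,T]\to\mathbb R^n$ be bounded and locally absolutely continuous, with $z(t)$ a second-order point of $(\mathbf P_t)$ for every $t$. Suppose that LICQ holds at every accumulation point of $z(t)$ as $t\downarrow0$. Then every such point $\bar z$ is strongly stationary, and hence B-stationary, for (1).*

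*Moreover, if $t_0\le\min\{\bar t,T\}$ and $z(t)$ is $\gamma$-regular for $t\le t_0$, then for these $t$*

$$\nu_{ij}(t)\ge-C\Big(\frac{t+\hat G_i(z(t))}{t_0}\Big)^p,\qquad 0\le f(\bar z)-f(z(t))\le C\,\frac{t^{1+p}}{t_0^p}.\tag{17}$$

*Proof* The accumulation points form a compact set of feasible points, and $z(t)$ approaches this set. By Lemma 2.2(ii), there are $\gamma$ and $t_0$ as in the second part of the statement.

We first check that the multipliers are locally absolutely continuous. Fix $t_1\in(0,t_0]$. For $t$ near $t_1$, the active constraints are among those active at $t_1$, whose gradients remain linearly independent. So the multipliers are given by the least squares formula for this fixed set of gradients, which is a $C^1$ function of $(z,t)$. Hence the multipliers, and with them $V$, are locally absolutely continuous in $t$.

Let $t<t_0$ be a point at which $z$ and the multipliers are differentiable, and put $\zeta=(\dot z,1)$. Use the notation $e_a,y_a$ of (9). If $e_a$ is active at $t$, its value along the path has a minimum at $t$. Therefore $\nabla e_a^T\zeta=0$, the gradient being taken in $(z,t)$. If $e_a$ is inactive, then $\dot y_a=0$. In particular, $\nabla_zL=0$ gives

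$$\frac{d}{dt}f(z(t))=-V(t).\tag{18}$$

Let $\mathcal H$ be the symmetric matrix of the form $H$. Differentiating the identity $\nabla_{(z,t)}L=(0,-V)$ along the path, we obtain

$$\mathcal H\zeta-\sum_{a\in W}\dot y_a\nabla e_a=(0,-\dot V).$$

Let $\eta=(d,1)$ be the vector of Lemma 3.2(ii). Multiplying by $\zeta$ and by $\eta$ gives $\zeta^T\mathcal H\zeta=\eta^T\mathcal H\zeta=-\dot V$. The vector $\eta-\zeta=(d-\dot z,0)$ is orthogonal to all active gradients. The second-order condition therefore yields

$$0\le(\eta-\zeta)^T\mathcal H(\eta-\zeta)=H(d,1)+\dot V.$$

Together with (13) and $V\ge0$, this shows that for almost every $t$,

$$t\dot V\ge pV-Ct^\kappa(V+t^p).\tag{19}$$

Put $Y=1+V/t^p$. Then (19) says that $\dot Y\ge-Ct^{\kappa-1}Y$, so $Y(t)\exp(Ct^\kappa/\kappa)$ is nondecreasing. Since $V(t_0)\le C$, we conclude that

$$1+V(t)/t^p\le Ct_0^{-p}\qquad\text{for }0<t\le t_0.$$

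Lemma 3.3 and Proposition 2.1 now give the stationarity assertions. The estimates (17) follow from (12) and from integrating (18). □

For the data that usually occur in practice, the path assumption can be removed. We use three facts about o-minimal structures on the real field, see van den Dries and Miller (1996).

1. A point in the closure of a definable set is the limit, as $u\downarrow0$, of a definable curve in that set.
2. A definable real function on $(0,1)$ is, on some interval $(0,u_0)$, either constant or $C^1$ with nonvanishing derivative.
3. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal. It contains the semialgebraic functions, the exponential, and the restrictions of real analytic functions to compact boxes.

**Corollary 3.1** *Let $p<1$ and $t^k\to0$. Let $z^k\to\bar z$ be second-order points of $(\mathbf P_{t^k})$, and let LICQ hold at $\bar z$. Suppose that $\psi$ and the restrictions of $f,G,g,h$ to a ball around $\bar z$ are definable in one o-minimal structure. Then $\bar z$ is strongly stationary, and hence B-stationary. This applies in particular to real analytic data with $\psi=\psi_p$.*

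*Proof* Consider the pairs $(z,t)$ such that $t>0$, $z$ lies in the ball, and $z$ is a second-order point of $(\mathbf P_t)$. They are described by a first-order formula in the data and their derivatives, so they form a definable set. Its closure contains $(\bar z,0)$.

Take a definable curve in this set that tends to $(\bar z,0)$. Its $t$-component is positive and tends to zero, so it is not constant near the end. A final piece of the curve is therefore a $C^1$ path parametrized by $t$, and Theorem 3.1 applies. □

For general $C^2$ data, arbitrary sequences can have spurious limits (Example 4.1). These disappear when $t$ becomes a variable. A variable smoothing parameter was used by Jiang and Ralph (2000), and the argument below is a counterpart of the finite penalty argument of Anitescu et al. (2007). Their product penalty has no direct analogue for $q\ge3$, since a $C^2$ function that vanishes on the boundary of $\mathbb R^q_+$ then has zero Hessian at the origin.

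Put

$$\Theta(u)=\frac{2u^{1+p}}{1+p}-\frac{u^{1+p+\kappa}}{1+p+\kappa},$$

and consider the problem $(\mathbf Q_{\tau,b})$ in the variables $(z,t)$:

$$\begin{array}{ll}\text{minimize}& f(z)+\Theta(t/b)\\ \text{subject to}& \text{the constraints of }(\mathbf P_t),\quad \tau\le t\le b.\end{array}\tag{20}$$

**Algorithm 3.1** Choose $0<\tau_0<b_0\le1$. For $k=0,1,\dots$:

1. Find an $\varepsilon_k$-second-order point $(z^k,t^k)$ of $(\mathbf Q_{\tau_k,b_k})$, where $\varepsilon_k=\tau_k^2/4$.
2. Put $\tau_{k+1}=\tau_k/2$. Put $b_{k+1}=b_k$ if $t^k\le2\tau_k$, and $b_{k+1}=b_k/2$ otherwise.

For each $\varepsilon>0$, every local minimizer of a $C^2$ program has $\varepsilon$-second-order points arbitrarily close to it, without any constraint qualification (Andreani et al. 2017). So the point required in Step 1 exists if, for example, (1) is feasible and the set $\{G\ge0,\ g\le0,\ h=0\}$ is compact.

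**Theorem 3.2** *Let $p<1$. Suppose that Algorithm 3.1 generates a bounded sequence $\{z^k\}$, and that LICQ holds at each of its accumulation points that is feasible for (1). Then $b_k$ is eventually constant, and every accumulation point is feasible, strongly stationary and B-stationary for (1).*

*Proof* We omit the index $k$ where possible. By (9), $\tau/2\le t\le2b$, so $\varepsilon\le t^2$. Also, $z$ is an $\varepsilon$-second-order point of $(\mathbf P_t)$ with the same multipliers. For $\theta(t)=\Theta(t/b)$ and $u=t/b$ we have

$$\theta'(t)=\frac{u^p(2-u^\kappa)}{b},\qquad t\theta''(t)=p\,\theta'(t)-\frac{\kappa u^{p+\kappa}}{b}.\tag{21}$$

Let $\rho_1,\rho_2\ge0$ be the multipliers of the lower and upper bounds on $t$. Stationarity with respect to $t$ gives

$$|\theta'(t)-V-\rho_1+\rho_2|\le t^2.\tag{22}$$

Suppose that $b_k$ is halved infinitely often. Then $b_k\to0$ and $t^k\to0$. By Lemma 2.2, there is $\gamma$ such that $z^k$ is $\gamma$-regular for all large $k$. Take a large $k$ with $t>2\tau$. The lower bound is then outside the working set, so $\rho_1=0$.

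If the upper bound were in the working set, we would have $3/4\le u\le5/4$. Then (21) and (22) would give $V\ge1/(2b)-t^2$, contradicting $V\le C$. So neither bound is in the working set, and $|V-\theta'(t)|\le t^2$.

The second-order condition for (20) thus applies to the vector $(d,1)$ of Lemma 3.2(ii). By (13) and (21),

$$-Ct^3\le t\theta''(t)+tH(d,1)\le pt^2-\frac{\kappa u^{p+\kappa}}{b}+Ct^\kappa(|V|+t^p).$$

Here $t^3\le t^2\le t^{p+\kappa}$, $t^p\le u^p/b$, $|V|\le3u^p/b$ and $t^\kappa=b^\kappa u^\kappa$. Dividing by $u^{p+\kappa}/b$ gives $\kappa\le Cb^\kappa$, which is false for large $k$.

Hence $b_k$ eventually equals a constant $b$, and $t^k\le2\tau_k\to0$. By Lemma 2.2 again, $z^k$ is $\gamma$-regular for some $\gamma$ and all large $k$. The upper bound is eventually outside the working set. So (22) and Lemma 3.1(iii) give

$$-Ct\le V\le2b^{-1-p}t^p+t^2.$$

Lemma 3.3 and Proposition 2.1 complete the proof. □

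## 4 Sharpness of the convergence conditions

The threshold is already visible for the MPCC

$$\text{minimize } f(x,y,u,v)\quad\text{subject to}\quad\min\{x,y\}=0,\quad\min\{u,v\}=0,\tag{23}$$

which satisfies LICQ at every feasible point.

**Theorem 4.1** *Let $\psi$ be a kernel with tail exponent $p$. In each of the following cases there is an objective $f$ in (23) for which the approximating problems have a $C^1$ path of strict local minimizers, all of them second-order points, that converges to a point which is not B-stationary.*

(i) *The problems are $(\mathbf P_t)$, $1<p\le\infty$, and $f$ is a polynomial.*

(ii) *The problems are $(\mathbf P_t)$, $p=1$, and $f$ is $C^\infty$ and definable in $\mathbb R_{\mathrm{an},\exp}$.*

(iii) *The problems are $(\mathbf E_t)$, $p$ is arbitrary, and $f$ is a polynomial.*

*Proof* Only upper bounds on the tail are used, so if $p=\infty$ we may replace it by any finite number greater than one.

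Define $\varphi:(0,\infty)\to(0,\infty)$ by $\psi(s)+\psi(\varphi(s))=1$. Then

$$\varphi'=-\frac{\psi'(s)}{\psi'(\varphi)}<0,\qquad\varphi''=-\frac{\psi''(s)+\psi''(\varphi)\varphi'^2}{\psi'(\varphi)}>0.$$

As $s\to\infty$ we have $\varphi(s)\to0$, and so

$$\varphi'(s)=O(s^{-p-1}),\qquad\varphi''(s)=O(s^{-p-2}).\tag{24}$$

Put $s_*=\psi^{-1}(1/2)$, $a=(u+v)/2$ and $w=(u-v)/2$. For positive $x,y,u,v$, the two aggregated constraints read

$$x\le t\varphi(y/t),\qquad a\le tA(w/t).\tag{25}$$

Here $A$ describes the graph of $\varphi$ in the rotated coordinates. It is even, strictly convex and $C^2$, with $A(0)=s_*$.

We use the following consequence of the implicit function theorem. Let a $C^2$ function $\Phi$ have zero gradient and positive definite Hessian at $\chi_0$. Let $R(\chi,t)$ be $C^2$ for $t>0$, with first and second $\chi$-derivatives tending to zero uniformly near $\chi_0$ as $t\downarrow0$. Then, for small $t$, $\Phi+R(\cdot,t)$ has a strict local minimizer that is $C^1$ in $t$ and tends to $\chi_0$.

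(i) and (ii). In case (i), let $e(y)=y^N$ with an integer $N>p/(p-1)$. In case (ii), let $e(y)=\exp(-1/y^2)$ with $e(0)=0$. Choose $K>s_*A''(0)$ and put

$$f=-x+Kw^2+e(y)^2-2a\,e(y).\tag{26}$$

For $y>0$, this function is strictly decreasing in $x$ and in $a$. It therefore suffices to find strict local minimizers with equality in (25). Substituting $w=t\omega$ and $e(y)=t\eta$ gives

$$t^{-2}f=K\omega^2+\eta^2-2\eta A(\omega)+R,\qquad R=-\varphi(y/t)/t.$$

Without $R$, the right side has zero gradient at $(\omega,\eta)=(0,s_*)$. Its Hessian there is $\operatorname{diag}(2K-2s_*A''(0),\,2)$, which is positive definite.

Regard $y$ as a function of $\eta$ near $s_*$. Since $y/t\to\infty$, (24) gives

$$|R_\eta|+|R_{\eta\eta}|\le C\,t^{p-1}y^{-p}\Big(\frac{|y_\eta|}{y}+\frac{y_\eta^2}{y^2}+\frac{|y_{\eta\eta}|}{y}\Big).$$

In case (i), $y=(t\eta)^{1/N}$, and this bound is $O(t^{p-1-p/N})$. In case (ii), $y=(-\ln(t\eta))^{-1/2}$, so $y_\eta=y^3/(2\eta)$ and $y_{\eta\eta}=O(y^3)$, and the bound is $O(y)$. In both cases it tends to zero. We obtain a $C^1$ path of strict local minimizers that converges to the origin.

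(iii) Choose an integer $N>1+1/p$ and put

$$f=-x+a(1-y)+\frac{y^{N+1}}{N+1}.\tag{27}$$

On the feasible set of $(\mathbf E_t)$, equality holds in (25). For fixed $y<1$, the unique minimizing value of $w$ is $0$, and then $a=s_*t$. Substituting $y=t^{1/N}\eta$ gives

$$t^{-1-1/N}(f-s_*t)=\frac{\eta^{N+1}}{N+1}-s_*\eta+R,\qquad R=-t^{-1/N}\varphi\big(t^{1/N-1}\eta\big).$$

The polynomial part has a nondegenerate minimum at $\eta=s_*^{1/N}$. By (24), $R_\eta$ and $R_{\eta\eta}$ are $O(t^{(p(N-1)-1)/N})$, which tends to zero. Again we obtain a $C^1$ path of strict local minimizers that converges to the origin.

In all three cases the two active constraints have linearly independent gradients, so the minimizers are second-order points. At the origin, $d=(1,0,0,0)$ satisfies (5) and $\nabla f^Td=-1$. Hence the origin is not B-stationary. □

For the exponential kernel one may take $N=2$ in (27). Thus ULSC cannot simply be deleted from the theorem of Yin and Zhang (2006), even for a cubic objective. Theorem 4.1 also shows that Corollary 3.1 fails for every $\psi_p$ with $p\ge1$.

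The next two examples concern the other assumptions, and apply to every kernel.

*Example 4.1* Definability cannot be replaced by $C^\infty$ smoothness in Corollary 3.1, as a standard oscillating construction shows. Minimize $-x+\exp(-1/y^2)\sin(1/y)$ subject to $\min\{x,y\}=0$. The second term is negative inside the interval $[1/(2k\pi),1/((2k-1)\pi)]$ and vanishes at its ends. So for sufficiently small $t^k\le1/k$, problem $(\mathbf P_{t^k})$ has a local minimizer with $y$ in this interval and $x=t^k\varphi(y/t^k)\le1/k$. These second-order points tend to the origin, which is not B-stationary.

*Example 4.2* LICQ cannot be replaced in Theorem 3.1 by the Mangasarian–Fromovitz condition for MPCC. Minimize $v$ subject to

$$v+2x+y\ge0,\qquad v+x+2y\ge0,\qquad\min\{x,y\}=0.$$

That condition holds because $(0,0,1)$ strictly increases both inequality constraints and leaves $x$ and $y$ fixed. At $(x,y,v)=s_*t(1,1,-3)$, the active gradients of $(\mathbf P_t)$ are $(2,1,1)$, $(1,2,1)$ and a positive multiple of $(-1,-1,0)$. They form a basis in which $\nabla f=(0,0,1)$ has positive coefficients. So these points are strict local minimizers and second-order points. Their limit, the origin, has the feasible descent direction $(1,0,-1)$.

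## 5 Further remarks

Theorems 3.1 and 4.1 classify the kernels of Definition 2.1. Under LICQ, bounded locally absolutely continuous paths of second-order points of $(\mathbf P_t)$ have only B-stationary accumulation points, for all $C^2$ programs (1), if and only if $p<1$. For a vertical complementarity constraint, a simple admissible choice is

$$G_{ij}(z)\ge0,\qquad\sum_{j=1}^q\sqrt{\frac{t}{t+G_{ij}(z)}}\ \ge\ 1.$$

The threshold has the following informal explanation. A block with a negative multiplier and second smallest entry $y\gg t$ gains about $t^{1+p}/y^p$ from the relaxation. This gain is concave in $y$ as a contribution to the objective, and it drives the iterate round the corner of the feasible set. Degenerate blocks with vanishing multipliers contribute terms of order $t^2$, which can hold the iterate in place, as in (26). The first effect dominates when $p<1$.

Several limitations should be noted.

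- Theorem 3.1 assumes a path and does not assert that one exists. Corollary 3.1 and Theorem 3.2 cover iterates that are not known to lie on a path.
- The sharpness statements concern prescribed values of $t$, not Algorithm 3.1.
- The objective in Theorem 4.1(ii) is not analytic, and we make no claim about analytic data at $p=1$.
- Kernels whose tails carry logarithmic factors are not covered.
- A heavier tail approximates nondegenerate blocks less accurately for the same $t$. We have not studied the numerical effect of this.
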